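# EFFICIENCY OF KUHN-TUCKER POINTS VIA A LEAST-NORM PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sach, Lee and Kim showed that, for a locally Lipschitz vector optimisation problem with mixed constraints, the implication "Kuhn-Tucker point ⇒ efficient solution" is equivalent to each of two pseudoinvexity properties. Each equivalence assumes that certain cones are closed, and one also assumes smooth equality constraints. This paper gives a short proof of their theorem under the original hypotheses. The main tool is the shortest Kuhn-Tucker residual, which either vanishes or is the negative of the required direction.

## 1. Introduction

In a vector optimisation problem several objectives compete, and one looks for efficient solutions: feasible points at which no objective can be improved without worsening another. Let $f_i$, $g_j$, $h_s$ be locally Lipschitz real functions on $\mathbb R^n$, indexed by $I=\{1,\dots,m\}$, $J=\{1,\dots,k\}$ and $L=\{1,\dots,l\}$ respectively, and let $S\subset\mathbb R^n$ be closed. We study the problem

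$$\text{(VOP)}\qquad \text{Minimise } f(x)=(f_1(x),\dots,f_m(x))\ \text{ over } x\in S_1,$$

where

$$S_1=\{x\in S:\ g_j(x)\le 0\ (j\in J),\ \ h_s(x)=0\ (s\in L)\}.$$

Hanson [7] found that the Kuhn-Tucker conditions remain sufficient for optimality when convexity is weakened to invexity. For smooth scalar problems with inequality constraints, Martin [10] identified the exact condition for this sufficiency. Sach, Lee and Kim [14, Theorem 4.1] extended his characterisation to (VOP). Their proof starts from a quoted solvability lemma for sublinear inequalities. They introduce an extra variable, apply the lemma once for each objective, and add the resulting multiplier relations. This gives a nonhomogeneous alternative theorem, from which two corollaries and then the characterisation are derived.

Related results, with different definitions or in narrower settings, appear in [1, 8] for smooth vector problems and in [12] for families of locally Lipschitz functions. The arguments in [8, 12] rest on linear programming duality or on quoted alternative theorems. Tucker-type alternatives for efficiency are studied in [9]. We know of no other proof of the full statement of [14, Theorem 4.1].

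The aim of this paper is to prove that statement, with its closedness and smoothness hypotheses unchanged, from one minimisation. Scale the multipliers of the objectives so that they are all at least $1$, and make the Kuhn-Tucker residual as short as possible. A zero residual gives a Kuhn-Tucker point, and a nonzero one gives the direction required by pseudoinvexity. The only difficulty is to see that the minimum is attained. For this we divide by the smallest multiplier of the objectives. That multiplier becomes $1$, and what is left lies in a cone with one objective omitted. These are exactly the cones assumed closed in [14]. The proof invokes no alternative theorem or duality theorem for inequality systems, needs no extra variable, and does not combine $m$ systems of multipliers.

The use of a least-norm point is classical. Dax [3, 4] relates it to linear alternative theorems. It produces descent directions for several objectives in [5, 6], where the multipliers sum to $1$ and may vanish. In [11, Appendix A] it is used to characterise invexity of a single locally Lipschitz function without constraints. Subtracting a smallest coefficient is also a familiar device, from the proof of Carathéodory's theorem. Our contribution is to combine these ideas so that the hypotheses of [14] yield attainment of the minimum. The easy implications of the theorem are proved as in [14].

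Section 2 fixes notation. Section 3 proves the least-norm lemma and notes that it also gives the alternative theorem of [14]. Section 4 proves the main theorem.

## 2. Preliminaries

For $x,y\in\mathbb R^m$ we write $x\prec y$ if $x_i\le y_i$ for all $i$ and $x\ne y$. Thus $x_0\in S_1$ is *efficient* if no $x\in S_1$ satisfies $f(x)\prec f(x_0)$.

All cones contain $0$. For $A\subset\mathbb R^n$, the symbols $\operatorname{co}A$, $\operatorname{cone}A$ and $\operatorname{sp}A$ denote the convex hull, the generated convex cone and the linear span, with $\operatorname{cone}\emptyset=\operatorname{sp}\emptyset=\{0\}$. We have $\operatorname{cone}(A\cup A')=\operatorname{cone}A+\operatorname{cone}A'$. If $A$ is nonempty and convex, then

$$\operatorname{cone}A=\{\lambda u:\lambda\ge0,\ u\in A\},\qquad \lambda A+\mu A=(\lambda+\mu)A\quad(\lambda,\mu\ge0).$$

The polar of $A$ is $A^-=\{\eta:\langle u,\eta\rangle\le0\ \ \forall u\in A\}$. A closed convex cone $M$ satisfies $M^{--}=M$ [13, Theorem 14.1]. For nonempty compact $A$ we put $\sigma_A(\eta)=\max_{u\in A}\langle u,\eta\rangle$.

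We need the following basic facts from [2, Chapter 2].

- The Clarke subdifferential $\partial\varphi(x_0)$ of a locally Lipschitz function $\varphi$ is nonempty, compact and convex, and the Clarke directional derivative is $\varphi^0(x_0;\eta)=\sigma_{\partial\varphi(x_0)}(\eta)$.
- If $\varphi$ is of class $C^1$, then $\partial\varphi(x_0)=\{\nabla\varphi(x_0)\}$.
- The Clarke tangent cone $T_S(x_0)$ at $x_0\in S$ is a closed convex cone, and the Clarke normal cone is $N_S(x_0)=T_S(x_0)^-$. Hence $T_S(x_0)=N_S(x_0)^-$.

## 3. A least-norm lemma

Let $B_i$ $(i\in I)$ be nonempty compact convex subsets of a Euclidean space, and let $Q$ be a convex cone in that space. Put

$$B=\sum_{i\in I}B_i,\qquad K=Q+\sum_{i\in I}\operatorname{cone}B_i,\qquad K_p=Q+\sum_{i\ne p}\operatorname{cone}B_i\quad(p\in I).$$

**LEMMA 3.1.** *Suppose that every $K_p$ is closed, and let $D$ be a compact convex set containing $B$. Then $D+K$ has a point $z$ of least norm, and $\eta=-z$ satisfies*

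$$\eta\in K^-,\qquad \sigma_D(\eta)\le-\|\eta\|^2. \tag{3.1}$$

PROOF. The subset $\bigcup_p(D+K_p)$ of $D+K$ is nonempty and closed, so it has a point $z$ of least norm. Take any point

$$y=d+\sum_i\lambda_iu_i+q\qquad(d\in D,\ \lambda_i\ge0,\ u_i\in B_i,\ q\in Q)$$

of $D+K$, and let $\lambda_p$ be the smallest of the $\lambda_i$. Then

$$\frac{y}{1+\lambda_p}=\frac{d+\lambda_p\sum_iu_i}{1+\lambda_p}+\frac{\sum_{i\ne p}(\lambda_i-\lambda_p)u_i+q}{1+\lambda_p}\in D+K_p,$$

so $\|y\|\ge\|z\|$. Thus $z$ has least norm in the convex set $D+K$. Differentiating $\|z+t(y-z)\|^2$ at $t=0$ gives $\langle y-z,z\rangle\ge0$ for every $y\in D+K$. The choices $y\in z+K$ and $y\in D$ give the two assertions in (3.1). ∎

**COROLLARY 3.1.** *If every $K_p$ is closed, then at least one of the following holds:*

(i) *$0\in\sum_i\lambda_iB_i+Q$ for some numbers $\lambda_i\ge1$;*

(ii) *$(\sigma_{B_i}(\eta))_{i\in I}\prec0$ for some $\eta\in Q^-$.*

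PROOF. Apply the lemma with $D=B$. If $z=0$, then $0\in B+K$, which is (i) because the $B_i$ are convex. If $z\neq0$, then (3.1) gives $\eta\in Q^-$, $\sigma_{B_i}(\eta)\le0$ for each $i$, and $\sum_i\sigma_{B_i}(\eta)=\sigma_B(\eta)<0$. ∎

Section 4 needs only Corollary 3.1. Before turning to it, we show that another choice of $D$ recovers the alternative theorem [14, Theorem 3.1].

Let $B_i,C_j,A_s\subset\mathbb R^n$ be nonempty compact convex sets, let $M\subset\mathbb R^n$ be a closed convex cone, and let $b\in\mathbb R^m$, $c\in\mathbb R^k$, $a\in\mathbb R^l$. Following [14], set

$$B_i'=B_i\times\{-b_i\},\qquad C_j'=C_j\times\{-c_j\},\qquad A_s'=A_s\times\{-a_s\}.$$

Let $B'$, $K'$, $K_p'$ be formed as above from the sets $B'_i$ and the cone

$$Q'=\operatorname{cone}\bigcup_jC_j'+\operatorname{sp}\bigcup_sA_s'+(M^-\times\{0\}).$$

**THEOREM 3.1** ([14]). *Suppose that every $K_p'$ is closed. Then at least one of the following holds.*

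(a) *Some $x\in M$ satisfies $(\sigma_{B_i}(x))_{i\in I}\prec b$, $\sigma_{C_j}(x)\le c_j$ $(j\in J)$ and $\sigma_{A_s}(x)=a_s$ $(s\in L)$.*

(b) *There are nonnegative $\lambda_i,\mu_j,\delta_s,\bar\delta_s$ such that*

$$0\in\sum_i\lambda_iB_i+\sum_j\mu_jC_j+\sum_s\delta_sA_s-\sum_s\bar\delta_sA_s+M^-, \tag{3.2}$$

*and the number $\gamma=\sum_i\lambda_ib_i+\sum_j\mu_jc_j+\sum_s(\delta_s-\bar\delta_s)a_s$ is either negative, or zero with all $\lambda_i>0$.*

*If the $A_s$ are singletons, then (a) and (b) exclude each other.*

PROOF. The points of $K'$ are the pairs $(\xi,-\gamma)$, where $\xi$ belongs to the right-hand side of (3.2) for some nonnegative multipliers and $\gamma$ is the corresponding number. Apply Lemma 3.1 with $D=\operatorname{co}(B'\cup\{(0,-1)\})$, and write $\eta=(x,t)$.

If $\eta=0$, then $(0,\theta)\in(1-\theta)B'+K'$ for some $\theta\in[0,1]$. This gives (3.2) with $\gamma=-\theta$ and all $\lambda_i\ge1-\theta$, so (b) holds.

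If $\eta\ne0$, then $\sigma_D(\eta)<0$, so $t>0$. The relations $(x/t,1)\in(K')^-$ and $\sigma_{B'}(x/t,1)<0$ show that $x/t$ satisfies (a).

Finally, let the $A_s$ be singletons and let $x$ satisfy (a). Taking the inner product of (3.2) with $x$ gives $\gamma\ge0$, with strict inequality if all $\lambda_i>0$. Hence (b) fails. ∎

## 4. Efficiency of Kuhn-Tucker points

Fix $x_0\in S_1$ and let $J_0=\{j\in J:g_j(x_0)=0\}$. The definitions and hypotheses below are those of [14]. We call $x_0$ a *Kuhn-Tucker point* if

$$0\in\sum_{i\in I}\lambda_i\partial f_i(x_0)+\sum_{j\in J_0}\mu_j\partial g_j(x_0)+\sum_{s\in L}r_s\partial h_s(x_0)+N_S(x_0) \tag{4.1}$$

for some $\lambda_i>0$, $\mu_j\ge0$ and $r_s\in\mathbb R$. By a *selection* we mean a choice of vectors

$$u_i\in\partial f_i(x_0)\ \ (i\in I),\qquad v_j\in\partial g_j(x_0)\ \ (j\in J_0),\qquad w_s\in\partial h_s(x_0)\ \ (s\in L).$$

**DEFINITION 4.1.** (VOP) is *KT-pseudoinvex-infine* at $x_0$ if, whenever $x\in S_1$ and $f(x)\prec f(x_0)$, some $\eta\in T_S(x_0)$ satisfies

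$$(f_i^0(x_0;\eta))_{i\in I}\prec0,\qquad g_j^0(x_0;\eta)\le0\ \ (j\in J_0),\qquad h_s^0(x_0;\eta)=0\ \ (s\in L). \tag{4.2}$$

**DEFINITION 4.2.** (VOP) is *GKT-pseudoinvex-infine* at $x_0$ if, whenever $x\in S_1$ and $f(x)\prec f(x_0)$, for each selection some $\eta\in T_S(x_0)$ satisfies

$$(\langle u_i,\eta\rangle)_{i\in I}\prec0,\qquad \langle v_j,\eta\rangle\le0\ \ (j\in J_0),\qquad \langle w_s,\eta\rangle=0\ \ (s\in L). \tag{4.3}$$

There are two closedness hypotheses.

**(H₁)** For every $p\in I$ the following cone is closed:

$$\operatorname{cone}\Big(\bigcup_{i\ne p}\partial f_i(x_0)\cup\bigcup_{j\in J_0}\partial g_j(x_0)\Big)+\operatorname{sp}\bigcup_{s\in L}\partial h_s(x_0)+N_S(x_0).$$

**(H₁)′** For every $p\in I$ and every selection the following cone is closed:

$$\operatorname{cone}\big(\{u_i:i\ne p\}\cup\{v_j:j\in J_0\}\big)+\operatorname{sp}\{w_s:s\in L\}+N_S(x_0).$$

**THEOREM 4.1** ([14, Theorem 4.1]). *Let (a), (b) and (c) denote these statements:*

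(a) *(VOP) is KT-pseudoinvex-infine at $x_0$;*

(b) *(VOP) is GKT-pseudoinvex-infine at $x_0$;*

(c) *if $x_0$ is a Kuhn-Tucker point, then it is efficient.*

*The following implications hold, where $h=(h_s)_{s\in L}$.*

(1) *If $h$ is $C^1$, then* (a) ⇒ (b). *If also* (H₁) *holds, then* (b) ⇒ (a).

(2) *Always* (b) ⇒ (c). *If* (H₁)′ *holds, then* (c) ⇒ (b).

(3) *If $h$ is $C^1$, then* (a) ⇒ (c). *If also* (H₁) *holds, then* (c) ⇒ (a).

PROOF. If $x_0$ is efficient, all three statements are true, the first two vacuously. So suppose that it is not. Then (a) says that (4.2) is solvable in $T_S(x_0)$, (b) says that (4.3) is solvable in $T_S(x_0)$ for every selection, and (c) says that $x_0$ is not a Kuhn-Tucker point.

*(a) ⇒ (b) when $h$ is $C^1$.* For every selection we have $\langle u_i,\eta\rangle\le f_i^0(x_0;\eta)$, $\langle v_j,\eta\rangle\le g_j^0(x_0;\eta)$ and $\langle w_s,\eta\rangle=h_s^0(x_0;\eta)$. Hence (4.2) implies (4.3).

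*(b) ⇒ (c).* If (4.1) held, some selection and some $\xi\in N_S(x_0)$ would satisfy

$$0=\sum_i\lambda_iu_i+\sum_j\mu_jv_j+\sum_sr_sw_s+\xi .$$

The inner product of the right-hand side with a solution $\eta\in T_S(x_0)$ of (4.3) is negative, a contradiction.

*(c) ⇒ (b) under* (H₁)′, *and (c) ⇒ (a) under* (H₁) *when $h$ is $C^1$.* In the first case fix a selection and put $B_i=\{u_i\}$, $C_j=\{v_j\}$. In the second put $B_i=\partial f_i(x_0)$, $C_j=\partial g_j(x_0)$ and $w_s=\nabla h_s(x_0)$. In both cases let

$$Q=\sum_{j\in J_0}\operatorname{cone}C_j+\operatorname{sp}\{w_s:s\in L\}+N_S(x_0).$$

The cones $K_p$ are those in (H₁)′ or (H₁) respectively, so Corollary 3.1 applies. Its statement (i) would give (4.1), which (c) excludes. Hence some $\eta\in Q^-$ satisfies $(\sigma_{B_i}(\eta))_{i\in I}\prec0$. The condition $\eta\in Q^-$ means that

$$\sigma_{C_j}(\eta)\le0\ \ (j\in J_0),\qquad\langle w_s,\eta\rangle=0\ \ (s\in L),\qquad\eta\in T_S(x_0).$$

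Thus $\eta$ solves (4.3) in the first case and (4.2) in the second.

The two remaining assertions follow from the chains (a) ⇒ (b) ⇒ (c) and (b) ⇒ (c) ⇒ (a). ∎

**REMARK 4.1.** The proof identifies the direction in Definition 4.1. Let $h$ be $C^1$ and let (H₁) hold. The set $B+K$ is then the union of the right-hand sides of (4.1) over all $\lambda_i\ge1$, $\mu_j\ge0$ and $r_s\in\mathbb R$. Its point $z$ of least norm is zero exactly when $x_0$ is a Kuhn-Tucker point. Otherwise $\eta=-z$ lies in $T_S(x_0)$, solves (4.2), and satisfies

$$\sum_{i\in I}f_i^0(x_0;\eta)\le-\|z\|^2 .$$
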